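# With Three Push Directions in 2D, Push-1 is PSPACE-complete and PushPush is NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of two pushing-blocks puzzles under every restriction on the directions in which the robot may walk and push, in every fixed dimension. In both puzzles the robot pushes unit blocks, one at a time, in order to reach a goal cell. A pushed block moves one cell in *Push-1*, and slides until stopped in *PushPush*. Every version is polynomial, NP-complete, or PSPACE-complete, and the two puzzles do not always agree. In 2D, if the only restriction is that the robot never steps left, then Push-1 is polynomial and PushPush is NP-complete. If the only restriction is that it never pushes upward, then Push-1 is PSPACE-complete and PushPush is NP-complete. All results hold with or without fixed blocks.

## 1 Introduction

PushPush was introduced by O'Rourke and the Smith Problem Solving Group [OS99] in a search for tractable pushing-blocks puzzles. The known tractable cases were very limited, such as monotone paths [DO92]. The hope was that forcing blocks to slide would leave the robot too little control to simulate a computation.

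Since then, sliding has appeared to make no difference. PushPush and its non-sliding counterpart Push-1 were proved NP-hard in 2D by a single construction [DDO00]. Both are NP-complete when the path may not revisit a cell [DH01]. Both are PSPACE-complete in general. For PushPush this was shown in [DHH04]. For Push-1 it was shown first with fixed blocks [ACD+22], and only in 2025 without them [MIT25, DL25].

Here we ask whether sliding ever changes the complexity. It does, in both directions, unless P = NP or NP = PSPACE. The restriction that reveals this generalizes monotonicity: we forbid certain directions of walking or pushing.

- A robot that never steps left has a polynomial problem in Push-1. In PushPush it can send blocks far ahead of itself, and its problem is NP-complete.
- A robot that never pushes upward has an NP-complete problem in PushPush, because a block cannot be slid back and forth without help. In Push-1 its problem remains PSPACE-complete.

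We know of no earlier separation of the two sliding rules. The second item also extends the theorem of [MIT25, DL25] to three push directions, and we show that two directions give a problem in NP. In fact we classify all restrictions of this kind.

## 2 Problem Classification

A board is a box of n cells in Z^d, listed explicitly, with an impassable boundary. Each cell is empty, holds a movable block, or holds a fixed block. The robot starts on an empty cell s and must reach a cell t. A version of the puzzle is specified by:

1. the dimension d;
2. the set W ⊆ {±e₁, …, ±e_d} of directions in which the robot may step;
3. the set Π ⊆ W of directions in which it may push;
4. the sliding rule.

A push is a step onto a cell holding a movable block, and is permitted only if the cell beyond is empty. The block moves one cell in Push-1. In PushPush it moves through as many empty cells as it can.

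Let L = W ∩ (−W) be the set of directions in which a step may be retraced.

**Theorem 1.** *Fix d, W and Π. The following hold whether or not fixed blocks are permitted.*

*(a) PushPush is PSPACE-complete if Π contains two opposite pairs. Otherwise it is NP-complete if some direction of Π is perpendicular to some direction of L. Otherwise it is polynomial.*

*(b) Push-1 is PSPACE-complete if Π ∩ L contains an opposite pair and a third direction. Otherwise it is NP-complete if Π ∩ L is nonempty and L contains two opposite pairs. Otherwise it is polynomial.*

We prove the upper bounds with fixed blocks and the lower bounds without them. The lower bounds are all in 2D, where a block in a 2×2 square of blocks can never move [OS99]. We call such blocks *walls*.

In the figures, `#` is a wall, `.` is an empty cell, capitals are the remaining blocks, and small letters are empty cells serving as *ports*. Everything outside a figure is wall, except for corridors leading straight out of its ports. Every `#` drawn then lies in a 2×2 square of walls.

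## 3 Short Solutions

A *layer* is a translate of the span of L. A step in a direction outside L leaves the current layer forever.

**Lemma 1.** *The cases declared polynomial in Theorem 1 are polynomial.*

**Proof:** The *cone* of a robot at r consists of r plus all nonnegative integer combinations of W. The cone never grows, and future moves depend only on its contents. We show that these contents differ from the initial board in at most eight cells. There are then polynomially many states, and graph search solves the problem.

A push along L changes only the current layer. In the cases at hand, either there are no such pushes or the layer is a line. In a line only the two blocks flanking the robot can move, which accounts for four cells.

Now consider a push in a direction v outside L. In Push-1 it changes the cell entered and the cell beyond. Both are outside the cone after two more changes of layer in direction v, or one in any other direction. So only the last two changes of layer matter, which accounts for four more cells.

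In the polynomial cases of PushPush, such a push occurs only if L is empty. While the robot moves straight, it pushes at most one block, once. When it turns, the whole line it was on leaves the cone. □

Given a solution, let the *parent* of each visited cell other than s be the cell from which it was first entered. Following parents back from t yields a simple path from s to t, which we call the *trace*. Its steps are moves of the solution, in their original order, and each is a first visit. Note that a block on an unvisited cell stays there until that cell is visited.

**Lemma 2.** *If a Push-1 solution pushes along only one axis, then its trace is also a solution.*

**Proof:** Let the trace be c₀, …, c_k, with first visits at times τ₀ < … < τ_k. Replay it from the initial board. We show by induction that each step of the replay is legal, and is a push only if it was a push in the solution.

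Consider the step into y = c_{i+1}. If y is empty in the replay, there is nothing to prove. Otherwise its block has been there since some step j ≤ i, where j = 0 means from the start. By induction, a block arrived at y at time τ_j in the solution, or was there from the start, and it stayed until τ_{i+1}. So the solution pushed at time τ_{i+1}, moving this block into the cell z beyond y.

Suppose z is occupied in the replay, and has been since step j′ ≤ i. In the solution, z is then occupied at time τ_{j′} and empty just before τ_{i+1}. Its block was not pushed from y, which was unvisited. So it was pushed into y, by the robot stepping onto z after time τ_{j′}. The only possible arrival at y before τ_{i+1} is at time τ_j. Hence j > j′ and c_j = z. But then the replaying robot stood on z after step j′, a contradiction. □

**Lemma 3.** *The cases declared NP-complete in Theorem 1 are in NP.*

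**Proof:** Walks between pushes may be taken to be simple, so it suffices to bound the number of pushes. Call v ∈ Π *unopposed* if −v ∉ Π. No block ever retreats along an unopposed direction, so there are at most n² unopposed pushes. This settles both puzzles when Π has no opposite pair.

Suppose that in PushPush the only opposite pair in Π is ±u. A block pushed along ±u comes to rest against a block or the boundary. Further pushes along ±u can move neither it nor the block it touches. So between consecutive unopposed pushes each block moves at most once, and there are O(n³) pushes in all.

The remaining case of Push-1 is Π ∩ L = {±u}. Apply Lemma 2 to the part of the solution inside each layer. The arrangement left behind in a layer has no effect on later moves, so we obtain a simple path that is a solution. □

## 4 Switch and Clause Components

We reduce from Planar Monotone 3-SAT, which is NP-complete [dBK12]. Its variables lie on a line, its positive clauses lie above the line, its negative clauses lie below, and the incidence graph is drawn without crossings. After eliminating unit clauses, every clause has two or three literals.

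Let each node of this graph *claim* some of its edges. A variable must claim all its positive edges (meaning false) or all its negative edges (meaning true). A clause must claim at least one edge. The formula is satisfiable exactly when this can be done with no edge claimed twice.

Call a node a *switch* if its edges form two groups, one of which it must claim entirely. Variables and two-literal clauses are switches. Subdividing an edge by a switch with two one-edge groups does not change solvability.

Draw a simple curve through all the nodes, unbounded at both ends. It should separate the two groups at each switch, and have one edge on its left and two on its right at each three-literal clause. To obtain it, perturb the nodes to have distinct x-coordinates, join them in that order, and make a small detour near each. The curve crosses edges polynomially many times. Put a switch at each crossing and straighten the curve. The nodes now lie in a row, and the edges are noncrossing arcs above and below it.

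We turn this picture into corridors one cell wide along the grid lines of 3Z², measuring lengths in units of three cells. All other cells hold blocks, out to a margin of two cells, and these are walls.

### 4.1 Wires

A *tower* is a detour in a horizontal corridor that goes up, one unit right, and back down. Both its feet are corners. A *wire* at height H runs rightward from the upper right corner of a *sending* tower of height H to the left side of a *receiving* tower of height H + 1. We call its ends the sending and receiving junctions. One block sits on the sending junction (Fig. 1). Below row 0 we use the mirror image.

```
                       +--+
                       |  |
      +--X-------------+  |
      |  |             |  |
   ---+  +---  ...  ---+  +---
     sending         receiving
```
*Figure 1: A wire. Lines are corridors.*

### 4.2 Switch Component

A *diamond* joins two junctions on row 0 by an upper route along row 1 and a lower route along row −1. A switch is one diamond. Its upper route has a tower for each upper arc and its lower route has a tower for each lower arc, in the order in which the arcs leave the node.

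### 4.3 Clause Component

A three-literal clause has two diamonds and a bypass along row 4 (Fig. 2). The bypass carries the tower of the upper arc. The two lower routes carry the towers of the lower arcs. An internal wire of height 2 joins the two upper routes.

```
                    :  :
    +---------------+  +---------------+     row 4
    |                     +--+         |
    |      +--X-----------+  |         |
    |   +--+  +--+     +--+  +--+      |     row 1
 ---+---+        +-----+        +------+---  row 0
        +--+  +--+     +--+  +--+            row -1
           :  :           :  :
```
*Figure 2: Clause component. Colons mark the towers of its three arcs.*

Link the components along row 0, with s at the left end and t at the right end. Each arc becomes a wire from its left node to its right node. On each side of row 0, give these wires distinct odd heights of at least 5, placing an arc farther out than every arc it encloses. Then no wire meets any corridor except at its own two junctions.

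A *course* is a simple path from s to t that uses no wire. It never moves left. It is *safe* if it does not pass both towers of any wire.

**Lemma 4.** *A safe course exists if and only if the formula is satisfiable.*

**Proof:** Let a course claim an arc at a node when it passes the corresponding tower. At a switch it claims one whole group. At a clause it either takes the bypass or passes both diamonds. In the latter case safety forbids taking both upper routes, so it claims a lower arc. Moreover, any one of the clause's three arcs can be claimed alone. Safety on the remaining wires says precisely that no arc is claimed twice. □

## 5 Complete SAT Reductions

**Theorem 2.** *PushPush is NP-hard in 2D whenever W contains up, down and right, and Π contains right.*

**Proof:** Given a safe course, the robot follows it. At each sending tower it pushes the block right, onto a receiving junction that is not on the course.

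Conversely, take any solution, even one using all four directions. A block on its sending junction can go only to the receiving junction or to a corner of its tower. From the receiving junction it can go only to a corner of that tower. Blocks in corners never move, so blocks of different wires never meet.

The first visit to a receiving junction cannot come from the wire. The robot would have entered the wire through the sending junction, and its first visit there would have been a rightward push. That push places the block on the receiving junction, with a wall behind it. So the trace uses wires only leftward, if at all.

It follows that the trace can pass from the first i components to the others only by the link on row 0. Being simple, it does so once and never returns. Thus it uses no wire between components.

Nor does it use the internal wire of a clause. The trace leaves the clause by the right end of the bypass, and cannot visit that junction earlier. So it reaches the second diamond only through both junctions of the first. The wire would then return it to a point between these two junctions, where it would be trapped.

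Hence the trace is a course. Suppose it passes both towers of a wire. Its first visit to the sending junction sends the block to the receiving junction. Its first visit there drives the block into the next corner of the course. That corner is never visited, a contradiction. So the course is safe, and Lemma 4 applies. □

For Push-1 we replace the wires by the gadgets of Fig. 3. The first is the One-Way of [OS99]. The second is a form of the XOR crossover of [DDO00] that needs only rightward pushes.

```
# a # # # # #        # a # # # # # d #
# . . . X . #        # . . X . . . . #
# # # # . # #        # # # # . # # # #
# # # # b # #        # # # # . # # # #
                     # . . Y . . . . #
                     # c # # # # # b #
```
*Figure 3: One-Way (left) and XOR crossover (right).*

**Theorem 3.** *Push-1 is NP-hard in 2D whenever W contains all four directions and Π contains right.*

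**Proof:** Regard the routes of Section 4 as a plane graph directed from s to t. Replace each wire by a thin finger of the sending route. The finger runs out along the wire, crosses the receiving route, crosses it again, and returns. A course is now safe exactly when it does not cross itself. (Noncrossing path problems were shown NP-hard in [KLN91].)

Put an XOR crossover at each crossing, with the routes using a→b and c→d. Put a One-Way on every stretch between junctions or crossings. The robot walks freely, so the corridors may wind to meet the gadgets in the orientation drawn. The layout has polynomial size.

A safe course can be followed with rightward pushes. Conversely, no block can be pushed vertically, since every cell it can occupy has a wall above or below. By Lemma 2 we may assume that a solution is a simple path.

A simple path cannot traverse a One-Way from b to a. So it enters a crossover at a or c, and leaves at b or d. Entering at a, it cannot pass X along the top row, so it must descend the middle column and leave at b. Likewise c leads only to d. Either passage uses up the middle column, so the crossover is used at most once. The path is therefore a safe course. □

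## 6 Gadgets for Three Directions

From now until Theorem 4 the puzzle is Push-1 in 2D. The robot walks freely and pushes left, right and down. In particular, no block ever rises.

We use the gadget framework as presented in [ACD+22]. A *gadget* has finitely many states and a cyclically ordered set of ports. A *passage* x→y takes the robot from port x to port y, possibly with x = y, and may change the state. *Planar reachability* asks whether the robot can get from s to t in a network of gadgets joined by noncrossing, possibly branching hallways. Mirror images are allowed. A piece of a board that its blocks cannot leave is a gadget, and so is a network with designated ports.

We say that G *acts as* H if the states of G can be mapped to those of H so that:

- each passage of G is matched by a possibly empty chain of passages of H, between the same ports and corresponding states;
- each sequence of passages of H from a state r can be performed in G, starting from a chosen state that maps to r.

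Replacing H by G then preserves reachability.

We need three gadgets from the literature.

- The *self-closing door* is opened by a passage key→key. When open, it permits in→out, which closes it.
- The *single-use opening* gadget SO permits a→b once, and only after a passage k→k.
- The *merged single-use closing* gadget MSC permits a→b and b→a freely until the passage c→b is made. After that it permits nothing.

**Fact A** [ABD+20, Theorem 4.2]. *Planar reachability with self-closing doors is PSPACE-hard.*

**Fact B** [ACD+22, Theorem 5.3]. *Let G be a gadget, let R be a set of its ports, and fix a sequence of passages x→y, called the check. Call a state broken if the check cannot be performed from it. Suppose that passages between ports of R take broken states only to broken states. Let G′ be G with its broken states and its ports outside R removed. Then, for any finite set 𝒢 of gadgets, planar reachability with 𝒢 ∪ {G′} reduces in polynomial time to planar reachability with 𝒢 ∪ {G, SO, MSC}.*

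Informally, the robot is made to perform every check at the end, so it cannot afford to break anything.

### 6.1 Single-Use Gadgets

The gadgets of Fig. 4 are relatives of the No-Reverse gadget of [DDO00] and the base gadgets of [ACD+22], arranged for our three directions.

```
# # # # # # #
# . . . . # #       # # a # # #       # # e # # #
# . # # . # #       # # . # # #       # # . # # #
# . # # X . b       # # D . . e       # # X . # #
# . . . . # #       k . K . # #       # # . . . b
# # # # . # #       # # # # # #       a . . # # #
# # # # . . a                         # # # # # #
     (i)               (ii)              (iii)
```
*Figure 4: (i) Single-Use gadget. (ii) SO, where e leads through a Single-Use gadget to b. (iii) MSC, where c leads through a Single-Use gadget to e.*

**Lemma 5.** *Gadget (i) permits a→b once, and no other passage between distinct ports. Gadgets (ii) and (iii) act as SO and MSC.*

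**Proof:** In (i), X can move only down, and initially it blocks entry from b. From a, the robot goes around the loop, pushes X down, and leaves at b. Wherever X then lies, it separates a from both b and the loop.

In (ii), D cannot move while K is beneath it. From k the robot can push K right, where K stays, but it cannot push D up. After this, a robot from a can push D down, where D stays, and reach e. Port k is always cut off from the other ports. The Single-Use gadget prevents entry from b and any second exit.

In (iii), X can move only down. Initially a and b are joined and X blocks the corridor to e. To get from c to b, the robot must push X down, and this cuts off a permanently. The Single-Use gadget prevents an exit at c and any second entry. □

### 6.2 Return Gadget

The *Return* gadget has ports p, q and h. The passages p→h and q→h are always permitted. From h, the robot may leave only by whichever of p and q it last entered, with an arbitrary initial choice.

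```
# p # # # q #
# . X . . . #
# # # h # # #
```
*Figure 5: Return gadget.*

**Lemma 6.** *Fig. 5 acts as a Return gadget.*

**Proof:** X never leaves its row, so it always separates p from q. Say that the state is "p" if X is to the right of the column of h, and "q" otherwise. The passage p→h ends in state "p", and h→p requires it. The same holds for q. The state changes to "p" only through a push from p, which is matched by p→h→p, and symmetrically for q. A robot that pushes X no farther than necessary can perform every permitted sequence. □

### 6.3 Seesaw Gadget

The *Seesaw* has ports a, b, c, d in cyclic order, and two states AB and CD. The passage a→b is always permitted and sets the state to AB. The passage b→a is permitted only in state AB, and leaves it unchanged. Symmetrically, c→d is always permitted and sets the state to CD, and d→c is permitted only in state CD.

```
    0 1 2 3 4 5 6 7
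0   # a # # # d # #
1   # . . T . . # #
2   # # . S . Y # #
3   # # . X . . # #
4   # # # . U . # #
5   # # # . V . . #
6   b . . . # # . #
7   # # # # # # c #
```
*Figure 6: Seesaw. Cells are named (column, row).*

The working part of Fig. 6 is the block X, as in the checkable diode of [ACD+22]. That gadget relies on fixed walls one cell thick. Here the five blocks T, S, Y, U, V take their place, and we must show that tampering with them is harmless or detectable.

The states of Fig. 6 are the reachable arrangements of its six labelled blocks. No block can leave the figure. Call a state *intact* if:

- S, Y and U are where they are drawn;
- T is on (2,1), (3,1) or (4,1);
- X is on (3,3) or (4,3);
- V is on (4,5) or (5,5).

An *end cell* is one with a wall immediately to its left or right. A block on an end cell can move only down.

**Lemma 7.** *A state that is not intact never becomes intact.*

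**Proof:** A push that leaves the intact states moves a block down, or moves a block onto an end cell, or moves S to (4,2). In the first two cases the block can never return. In the third, S can be pushed back only from (5,2), and hence only after Y has gone down. □

Let N be the number of states, a constant. The check for Fig. 6 is d→d, followed by N rounds of a→b, c→d.

**Lemma 8.** *The check can be performed from a state if and only if the state is intact.*

**Proof:** From an intact state, use d→d to push T off (4,1) if it is there. The passages a→b and c→d then succeed repeatedly. They push T and V back to their drawn positions if necessary, and they move X right and left in turn.

Conversely, suppose the check can be performed. Some state recurs at the boundaries between rounds, so some sequence of rounds can be repeated forever. By Lemma 7 it suffices to show that the states of this periodic run are intact.

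The run has no downward push, so no block enters or leaves an end cell. In particular, *an end cell that the robot visits is empty throughout the run.* Also, two horizontally adjacent blocks never move. The robot enters only at a and c. We work from the bottom up.

*Rows 5 and 6.* The end cells (3,6), (3,5) and (6,5) are visited, so they are empty. When the robot comes from c and steps on (5,5), V must be on (4,5). So V is the only block in these rows. It cannot move again until the robot reaches (3,5).

*Row 4.* The robot must therefore continue to (5,4), and its next arrival at (3,5) is from (3,4). Both are end cells, so both are empty. Hence U is on (4,4), is alone in its row, and never moves.

*Row 3.* The robot must continue from (5,4) to the end cell (5,3), which is therefore empty. Above row 5, Y can only move down column 5. So Y is still on (5,2), and the robot must continue to (4,3). At that moment, all blocks of row 3 lie on (2,3) and (3,3). They cannot occupy both cells, since they would never move, and the robot has to reach (3,4) from (3,3). Hence X is the only block in row 3.

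*Rows 1 and 2.* It follows that S is in row 2. It does not move during the run, since it could not leave (2,2) or (4,2). Block T can leave row 1 only by way of (5,2), which Y has always occupied. So T is in row 1. It is on neither of the visited end cells (1,1) and (5,1).

When the robot comes from a and steps on (2,1), T is to its right. From then on T cannot move left until the robot stands to its right in row 1. This must happen before the robot leaves at d, and it first happens by a step up from row 2. That step can only be from (4,2) to (4,1), with T on (3,1).

So T was on (3,1) throughout this interval, and the robot left row 1 through (2,2). Thus S is on neither (4,2) nor (2,2), and must be on (3,2). From (2,2) the robot had to continue to the end cell (2,3), so X is not there. The state is intact. □

By Lemmas 7 and 8, Fact B applies to Fig. 6 with R = {a, b, c, d}.

**Lemma 9.** *Restricted to its intact states, Fig. 6 acts as a Seesaw.*

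**Proof:** Map a state to AB if X is on (4,3), and to CD if X is on (3,3). In an intact state, the blocks T, S, X, U, V separate the ports a, b on their left from the ports c, d on their right.

A robot on the left can push X only rightward. Any walk between a and b passes (3,3), so it ends in state AB. A robot from b must first enter (3,3) from below, which is possible only in state AB.

A robot on the right can push X only leftward. Any walk between c and d passes (4,3), so it ends in state CD. A robot from d must first enter (4,3) from above. This is possible only in state CD, because U prevents a downward push.

A change of state during a→a or c→c is matched by a→b→a or c→d→c. Finally, a robot that moves only X can perform every sequence that the Seesaw permits. □

Joining ports b and c of a Seesaw gives a *diode*. The robot can always pass from a to d. It can never pass from d to a, since d→c requires state CD, b→a requires state AB, and only an entry at a produces AB.

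## 7 Door Component

A *door* is open or closed. The passage O→O opens it. The passage C-in→C-out is always permitted and closes it. The passage T-in→T-out is permitted only when it is open, and leaves it open.

The network of Fig. 7 does not physically stop the robot from using a closed door. Instead, doing so seals off the hallway m forever, and the check detects this. The idea of making illegal moves possible but irreversible is that of the shadow gadgets of [ADD+22], and goes back to Culberson's work on Sokoban [Cul98].

```
                      O
                      |
                      p
 C-in -->--+------q [Return]
           |          h
           |      +---+---+      +------ T-in
           a      d       d      a
          [Seesaw 1]     [Seesaw 2]
           b      c       c      b
           |      +---+---+      |
           v          |          v
           |          m          |
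         C-out                 T-out
```
*Figure 7: Door component. Arrowheads are diodes.*

Take the check O→m, and let R consist of all ports except m.

**Lemma 10.** *Fact B applies to Fig. 7, and the resulting gadget acts as a door.*

**Proof:** The hallway m can be entered from h exactly when some Seesaw is in state CD. So a state is broken exactly when both Seesaws are in state AB. Only a robot in m can set a Seesaw to CD. Thus passages between ports of R cannot repair a broken state.

Call an unbroken state open if Seesaw 1 is in state CD, and closed otherwise. In any unbroken state, a robot at h can *reset* the component. It enters m through a Seesaw in state CD and returns through the other one, leaving both in state CD.

A robot entering at O can reset the component, which opens the door. It cannot close the door, and the Return gadget makes it leave at O.

A robot entering at C-in can leave only at C-out. To do so it must pass a→b in Seesaw 1, so it leaves the door closed. It can always do this without breaking the component, by first visiting h through q and resetting.

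A robot entering at T-in can reach only T-out, or turn back. The passage a→b in Seesaw 2 avoids a broken state exactly when Seesaw 1 is in state CD, that is, when the door is open. It does not affect Seesaw 1.

The diodes prevent entry at C-out and T-out. □

Simulations of self-closing doors by ordinary doors appear in [ABD+20]. Fig. 8 gives one for the cyclic order of ports in Fig. 7.

```
key --+--------------------------------------------+
      v                                            |
      +--------------------------+                 |
      |                          |                 |
      |   +----------------+     |                 |
      |   |   +------+     |     |   +------+      |
      |   +---|C    C|--+  +--+  +---|C    C|------+
      +-------|O  1  |  |  ^  +------|O  2  |
 in ----------|T    T|--+--+---------|T    T|------ out
              +------+               +------+
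```
*Figure 8: Self-closing door. Inside each door, C and T run from left to right. Arrowheads are diodes.*

**Lemma 11.** *Fig. 8, started with at most one door open, acts as a self-closing door.*

**Proof:** Let the state be that of door 1. We show that whenever the robot is outside, at most one door is open.

A robot entering the loop at the key may open door 1. It can get back only by closing door 2, and it can reach no other port.

A robot entering at "in" needs door 1 to be open, so it finds door 2 closed. To open door 2 it must pass the middle diode, and it can return from there only by closing door 1. It then leaves through door 2. So in→out is possible exactly when door 1 is open, and it leaves door 1 closed. □

## 8 Complete PSPACE Reduction

**Theorem 4.** *Push-1 without fixed blocks is PSPACE-hard in 2D when the robot walks in all four directions and pushes in three.*

**Proof:** By symmetry, the missing direction is up. Start from the problem of Fact A and make the following replacements.

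1. Replace each self-closing door by Fig. 8 (Lemma 11).
2. Use Fact B and Lemma 10 to replace the doors by copies of Fig. 7. The network now consists of Seesaws, Return gadgets, SO and MSC.
3. Use Fact B and Lemmas 7–9 to replace the Seesaws by copies of Fig. 6. This adds more copies of SO and MSC.
4. Replace the Return gadgets, SO and MSC by Figs. 4 and 5 (Lemmas 5 and 6).

Each step takes polynomial time and preserves planarity and the answer.

Finally, draw the network on a grid of polynomial size, with the hallways as well-separated empty corridors, and fill the remaining cells with blocks. Mirror images of gadgets are obtained by left-right reflection, which preserves Π. No gadget need be rotated, since corridors can wind around it. □

**Proof of Theorem 1:** Every version is in PSPACE by Savitch's theorem. Lemmas 1 and 3 give the other upper bounds.

For the lower bounds, use boards of thickness one outside a coordinate plane, and rotate or reflect as needed.

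- For (a), two opposite pairs in Π give ordinary 2D PushPush, which is PSPACE-hard [DHH04]. If v ∈ Π is perpendicular to u ∈ L, then Theorem 2 applies in their plane.
- For (b), an opposite pair and a third direction in Π ∩ L span a plane in which the robot walks freely and pushes in three or four directions. Theorem 4 covers three, and [MIT25, DL25] cover four. If v ∈ Π ∩ L and L contains a second axis, then Theorem 3 applies in the plane of these two axes. □

## 9 Summary

Table 1 lists the 2D cases with Π nonempty, up to symmetry. The third and fifth lines are the two separations. The last line is previous work.

| Walks | Pushes | Push-1 | PushPush |
|---|---|---|---|
| no opposite pair | any | polynomial | polynomial |
| ↑↓ or ↑↓→ | only vertical | polynomial | polynomial |
| ↑↓→ | including → | **polynomial** | **NP-complete** |
| all four | one or two directions | NP-complete | NP-complete |
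| all four | three directions | **PSPACE-complete** | **NP-complete** |
| all four | all four | PSPACE-complete [MIT25, DL25] | PSPACE-complete [DHH04] |

*Table 1: Pushing blocks in restricted directions.*

We leave two questions open. Lemma 2 depends on the goal being a location, so it says nothing about storing blocks. Is Sokoban PSPACE-complete with horizontal pushes alone? And how does Table 1 change for a robot that can push k ≥ 2 blocks at once?
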